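\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lf}{\mathcal L_f}
\DeclareMathOperator{\sgn}{sgn}

\title{Characterization of Generalized Shortfall Risk Measures by Minimal Vapnik--Chervonenkis Dimension When the Risk Measure Is Continuous and Strictly Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
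Preference robust models built on the generalized shortfall risk measure (GSR) of Mao and Cai presuppose that a decision maker's risk measure comes from a value function and probability weighting functions. In this paper, we determine when this is true, among normalized law invariant monetary risk measures which are continuous and strictly monotone. Fix several loss profiles on $n$ ranked states, vary the probabilities of the states, and record which profiles are acceptable. Some $n-1$ profiles always exhibit every pattern of acceptance and rejection. We prove that the risk measure is a GSR based on rank dependent expected utility if and only if, for every $n$, no $n$ profiles do so. The same condition, restricted to profiles with a common sign pattern, characterizes the GSR based on cumulative prospect theory with possibly unbounded weighting functions. An Archimedean condition singles out the bounded ones. No separability, independence, convexity or tradeoff axiom is assumed. We also show that the same condition on pairwise comparisons characterizes rank dependent expected utility itself, among continuous and strictly monotone preferences over finite lotteries. Consequently, the pairwise comparisons of a risk measure in our class have minimal dimension exactly when it is a distorted mean or a distorted entropic risk measure.
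\end{abstract}

\section{Introduction}

Consider a financial loss modelled by a random variable $\xi$ on $(\Omega,\mathcal F,\Pp)$, and an increasing loss function $l$ with $l(0)=0$. At zero tolerance, the shortfall risk measure of F\"ollmer and Schied \cite{FoS02} is
\begin{equation}
\text{(SR)}\qquad \rho_l(\xi):=\inf\{c\in\R:\E[l(\xi-c)]\le 0\}.
\end{equation}
One can tell whether a decision maker (DM) follows this model without knowing $l$. Under closedness and nondegeneracy conditions, Weber \cite{We06} proves that a law invariant monetary risk measure is an SR exactly when both the acceptable and the unacceptable distributions are closed under mixing. Delbaen et al.\ \cite{DBBZ16} sharpen the result for convex risk measures. These theorems give a behavioural basis to the preference robust SR model of Delage et al.\ \cite{DGX22}.

Mao and Cai \cite{MaC18} replace the expectation in (SR) by the functional of cumulative prospect theory (CPT) \cite{TvK92}. For a value function $v$ and weighting functions $w^-,w^+$, let
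\begin{equation}\label{eq:cpt}
\E_{w^-w^+}[v(\xi)]:=\int_0^\infty w^+\big(\Pp(v(\xi)\ge t)\big)dt-\int_{-\infty}^0w^-\big(\Pp(v(\xi)\le t)\big)dt .
\end{equation}
The generalized shortfall risk measure (GSR) is
\begin{equation}\label{eq:gsr}
\text{(GSR-CPT)}\qquad \rho_{(v,w^-,w^+)}(\xi):=\inf\{c\in\R:\E_{w^-w^+}[v(\xi-c)]\le0\}.
\end{equation}
If $w^-(p)=1-w^+(1-p)=:w(p)$, then (\ref{eq:cpt}) is Quiggin's rank dependent expected utility (RDEU) \cite{Qui82}. We write it as $\E_w[v(\xi)]$ and call (\ref{eq:gsr}) a GSR-RDEU. The model includes shortfall risk measures, distortion risk measures and the zero utility premiums of \cite{Hei03,KaK12}.

Zhang and Xu \cite{ZhX21} study (GSR-CPT) when $(v,w^-,w^+)$ is ambiguous, and Zhang, Delage and Xu \cite{ZDX26} develop adaptive methods for eliciting the triple. This work starts from the premise that some triple describes the DM \cite[Assumption 3.1]{ZhX21}. It raises two questions.

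The first is what the premise means in terms of the DM's answers. Weber's condition does not apply, because probability weighting bends the acceptance frontiers in a way that depends on the unknown $w^\pm$. The axiomatizations of RDEU and CPT by tradeoff consistency \cite{WaT93,ChW99,Ab02,KoW03} do not apply either. They concern preferences \emph{ordered} by (\ref{eq:cpt}), whereas a GSR uses only the zero level of that functional. The closest model of which we are aware is the implicit rank-linear utility of Chew and Epstein \cite{ChE89}. It is derived from a separability axiom and does not factor into a value function and a weighting function. Recent axiomatizations cover optimized certainty equivalents \cite{BLV26} and a class of betweenness preferences \cite{Oz26}. We know of none for (\ref{eq:gsr}).

The second question concerns pairwise comparisons. In \cite[Section 3.2]{ZhX21}, a choice between two prospects is encoded by an inequality between their values under (\ref{eq:cpt}), and not between their risks. The authors point out that there may be a gap between the two encodings. One would like to know when it closes, and whether another linear encoding of the same size could work.

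In this paper, we answer both questions for continuous and strictly monotone risk measures, by means of one combinatorial condition. Fix $d$ loss profiles on $n$ ranked states and let the probabilities of the states vary. The profiles are \emph{shattered} if all $2^d$ patterns of acceptance and rejection occur. The largest such $d$ is a Vapnik--Chervonenkis (VC) dimension \cite{VC71}, and it is always at least $n-1$. We prove the following.
\begin{itemize}
\item The dimension equals $n-1$ for all $n$ if and only if the risk measure is a GSR-RDEU (Theorem \ref{thm:main}(i)).
\item If only profiles with a common sign pattern are considered, the same condition characterizes GSR-CPT with possibly unbounded weighting functions. An Archimedean condition gives the usual normalized ones (Theorem \ref{thm:main}(ii),(iii)).
\item For pairwise comparisons, and without translation invariance, the same condition characterizes RDEU preferences over finite lotteries (Theorem \ref{thm:pair}). It follows that the gap above closes only for distorted means and distorted entropic risk measures (Corollary \ref{cor:gap}).
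\end{itemize}
Thus the separation of value from probability weighting is forced by requiring the DM's answers to be as simple as possible. The condition mentions no unknown function, and a violation is certified by finitely many yes/no answers.

The main step is to construct the weighting functions from the acceptance set alone. Minimal dimension makes the acceptance frontiers behave like straight lines. In higher dimensions this yields a closure identity, from which we obtain a probability scale in which the frontiers are straight. The argument is modelled on the classical fact that Desargues' theorem follows from incidence in space \cite{Hil99}, and it ends with a dyadic construction in the manner of Acz\'el \cite{Ac48}. Probability midpoints have been used for elicitation by van de Kuilen and Wakker \cite{vKW11}. Basu and Echenique \cite{BaE20} compute VC dimensions of decision theories by varying the preference. Here the preference is fixed and the probabilities vary.

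The rest of the paper is organized as follows. Section \ref{sec:char} states the results. Section \ref{sec:w} constructs the probability scale. Section \ref{sec:v} constructs the value function and proves Theorem \ref{thm:main}. Section \ref{sec:pair} treats pairwise comparisons. Two technical proofs are given in the appendix.

Throughout the paper, the probability space is atomless and $\Lf$ is the set of random variables with finitely many values. A \emph{value function} is a continuous strictly increasing $v:\R\to\R$ with $v(0)=0$. An \emph{extended weighting function} is a continuous strictly increasing $w:[0,1]\to[0,\infty]$ with $w(0)=0$, so it is finite on $[0,1)$. It is a \emph{weighting function} if $w(1)=1$. The function $\sgn$ takes the values $-1,0,1$. For intervals, $I<J$ means $\max I<\min J$.

\section{Characterization of GSR-CPT}\label{sec:char}

We begin with notation for prospects on ranked states. For $n\ge2$ and $1\le k<n$, let
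\[
\X_n:=\{x\in\R^n:x_1\le\dots\le x_n\},\qquad \X_{n,k}:=\{x\in\X_n:x_k\le0\le x_{k+1}\},
\]
\[
U_n:=\{u\in\R^{n-1}:0<u_1<\dots<u_{n-1}<1\},\qquad u_0:=0,\quad u_n:=1 .
\]
We call $x$ a \emph{profile} and $u_i$ a \emph{cut}. For $u$ in the closure $\overline U_n$, let $[x;u]$ be a loss equal to $x_i$ with probability $u_i-u_{i-1}$. With $V$ uniform on $(0,1)$, we may take
\begin{equation}\label{eq:step}
[x;u]=x_1+\sum_{i=1}^{n-1}(x_{i+1}-x_i)\mathbf 1_{\{V>u_i\}} .
\end{equation}
We say that $x$ \emph{jumps} at $i$ if $x_i<x_{i+1}$. Repeating an entry of $x$ and inserting a cut between the two copies leaves the loss unchanged. We call this \emph{lifting}.

\begin{definition}[Regularity]
A functional $\rho:\Lf\to\R$ is \emph{regular} if
\begin{itemize}
\item[(R1)] it is law invariant and $\rho(c)=c$ for constants $c$;
\item[(R2)] $\rho(\xi)<\rho(\eta)$ whenever $\xi\le\eta$ and $\Pp(\xi<\eta)>0$;
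\item[(R3)] $\rho[x;u]$ is continuous on $\X_n\times\overline U_n$ for every $n$.
\end{itemize}
It is a \emph{regular risk measure} if also $\rho(\xi+c)=\rho(\xi)+c$ for all $\xi$ and $c$.
\end{definition}

By (\ref{eq:step}), a regular functional has the following property.
\begin{itemize}
\item[(M)] $\rho[x;u]$ depends only on the cuts at which $x$ jumps, and it is strictly decreasing in these cuts. For $u\in U_n$, it is strictly increasing in $x$.
\end{itemize}

\begin{definition}[Dimension]
A \emph{question} is a pair $q=(x,y)\in\C_n:=\X_n\times\X_n$. Its answer at $u\in U_n$ is whether
\[
g_q(u):=\rho[x;u]-\rho[y;u]
\]
is positive. We identify a profile $x$ with the question $(x,0)$, which asks whether $[x;u]$ is unacceptable. Thus $\X_{n,k}\subset\X_n\subset\C_n$. Questions $q^1,\dots,q^d$ are \emph{shattered} if every subset of $\{1,\dots,d\}$ equals $\{j:g_{q^j}(u)>0\}$ for some $u\in U_n$. For $\Q\subset\C_n$, we let $\dim\Q$ be the supremum of the sizes of shattered families in $\Q$.
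\end{definition}

We shall see in Lemma \ref{lem:tri} that $\dim\X_{n,k}\ge n-1$ for every regular $\rho$. For $n=3$, minimal dimension says that three acceptance frontiers never produce all eight patterns in the probability triangle. Three straight lines have this property.

To state the Archimedean condition, let $\langle a,p;b,s\rangle$ be the loss equal to $a$ with probability $p$, to $b$ with probability $s$, and to $0$ otherwise.
\begin{itemize}
\item[(A)] There is $s\in(0,1)$ such that, for all $p\in(0,1-s)$ and $b>0$,
\begin{align*}
\rho\langle-1,p;b,s\rangle\le0\ &\Longrightarrow\ \rho\langle-2,p;b,1-p\rangle\le0,\\
\rho\langle-b,s;1,p\rangle\ge0\ &\Longrightarrow\ \rho\langle-b,1-p;2,p\rangle\ge0 .
\end{align*}
\end{itemize}
The first line says that doubling a gain compensates for extending an already very likely loss to all the remaining probability. The second is its mirror image.

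\begin{theorem}\label{thm:main}
Let $\rho$ be a regular risk measure.
\begin{itemize}
\item[(i)] $\dim\X_n=n-1$ for all $n\ge2$ if and only if $\rho$ is the GSR-RDEU of a value function and a weighting function.
\item[(ii)] $\dim\X_{n,k}=n-1$ for all $1\le k<n$ if and only if $\rho=\rho_{(v,w^-,w^+)}$ for a value function $v$ and extended weighting functions $w^-,w^+$.
\item[(iii)] In (ii), $w^-$ and $w^+$ can be chosen to be weighting functions if and only if (A) holds. In that case they are unique, and $v$ is unique up to a positive factor.
\end{itemize}
\end{theorem}

Every $\rho_{(v,w^-,w^+)}$ as in (ii) is a regular risk measure, by Lemma \ref{lem:reg}. A monotone translation invariant functional is $1$-Lipschitz for the supremum norm. Hence, if $\rho$ is such a functional on all bounded losses, the representations extend to all bounded losses. The uniqueness in (iii) is a by-product; see Chudziak \cite{Ch19} for earlier work on the uniqueness of zero utility principles.

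\begin{example}
Let $v(t)=t$ and $w^-(p)=w^+(p)=p/(1-p)$. This risk measure satisfies the condition in (ii), but the proof of (iii) shows that it violates (A). So (A) cannot be omitted. On the other hand, the risks of finitely many nonconstant losses in $\Lf$ do not change when $w^\pm$ are modified close enough to $1$. No finite set of observations therefore separates the extended model from that of Mao and Cai.
\end{example}

The next theorem does not assume translation invariance. It applies to the certainty equivalent of any continuous and strictly monotone preference over finite lotteries.

\begin{theorem}\label{thm:pair}
Let $\rho$ be a regular functional. Then $\dim\C_n=n-1$ for all $n\ge2$ if and only if
$\rho(\xi)=v^{-1}(\E_w[v(\xi)])$ for a value function $v$ and a weighting function $w$.
\end{theorem}

\begin{corollary}\label{cor:gap}
For a regular risk measure $\rho$, the following are equivalent.
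\begin{itemize}
\item[(a)] $\dim\C_n=n-1$ for all $n\ge 2$.
\item[(b)] $\rho(\xi)=\E_w[\xi]$, or $\rho(\xi)=\theta^{-1}\log\E_w[e^{\theta\xi}]$ with $\theta\ne0$, for a weighting function $w$.
\end{itemize}
If $\rho=\rho_{(v,w^-,w^+)}$ with a value function $v$ and weighting functions $w^\pm$, they are also equivalent to
\begin{itemize}
\item[(c)] $\rho$ and $\E_{w^-w^+}[v(\cdot)]$ order $\Lf$ in the same way.
\end{itemize}
\end{corollary}

The ``if'' parts of both theorems come from linear algebra.

\begin{lemma}\label{lem:lin}
Suppose that there are maps $f:\Q\to\R^n$ and $\pi:U_n\to(0,\infty)^n$ with $\sgn g_q(u)=\sgn f(q)^\top\pi(u)$ for all $q\in\Q$ and $u\in U_n$. Then $\dim\Q\le n-1$.
\end{lemma}

\begin{proof}
Take $q^1,\dots,q^n\in\Q$. If the vectors $f(q^j)$ are linearly dependent, choose $\alpha$ with $\sum_j\alpha_jf(q^j)=0$ and some $\alpha_j>0$. Otherwise choose $\alpha$ with $\sum_j\alpha_jf(q^j)=-(1,\dots,1)$. Suppose that $u$ realizes the subset $\{j:\alpha_j>0\}$. Then $\sum_j\alpha_jf(q^j)^\top\pi(u)\ge0$, and the inequality is strict in the first case. This is impossible in both cases.
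\end{proof}

For $x\in\X_{n,k}$ and $u\in U_n$, formula (\ref{eq:cpt}) reads
\begin{equation}\label{eq:disc}
\sum_{i\le k}v(x_i)\big(w^-(u_i)-w^-(u_{i-1})\big)+\sum_{i>k}v(x_i)\big(w^+(1-u_{i-1})-w^+(1-u_i)\big).
\end{equation}
By Lemma \ref{lem:reg}, this has the sign of $\rho_{(v,w^-,w^+)}[x;u]$. So Lemma \ref{lem:lin} applies to $\X_{n,k}$ with $f(x)=(v(x_i))_i$. In the RDEU case the weights do not depend on $k$, and it applies to $\X_n$. For the functional in Theorem \ref{thm:pair}, it applies to $\C_n$ with $f(x,y)=(v(x_i)-v(y_i))_i$. With the lower bound of Lemma \ref{lem:tri}, this proves the ``if'' parts of Theorem \ref{thm:main}(i),(ii) and Theorem \ref{thm:pair}.

Lemma \ref{lem:lin} imposes no regularity on $f$ or $\pi$. Hence, outside case (b) of Corollary \ref{cor:gap}, there is an $n$ for which the pairwise comparisons of a regular risk measure admit no linear encoding by $n$ positive decision weights.

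\section{Construction of the probability scale}\label{sec:w}

In this section and the next, $\rho$ is a regular functional. Translation invariance is not used until the end of Section \ref{sec:v}.

\subsection{Test profiles}

Fix $1\le k<n$. Let $e$ be the profile with entries $-1$ in states $1,\dots,k$ and $1$ in the others. For $i<k$, let $e^i$ equal $-1$ in states $1,\dots,i$ and $0$ elsewhere. For $i>k$, let $e^i$ equal $1$ in states $i+1,\dots,n$ and $0$ elsewhere. Put $e^k:=0$. For a profile $y$ with $y_k<0<y_{k+1}$ and $\lambda\in[0,1]$, let $y^{\lambda}\in\X_{n,k}$ be obtained by multiplying the first $k$ entries by $1-\lambda$ and the others by $\lambda$. For distinct $i,j\ne k$, define the compact family
\begin{equation}\label{eq:family}
x(t,\lambda):=\big(e+te^i+(1-t)e^j\big)^\lambda,\qquad (t,\lambda)\in[0,1]^2 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $u\in U_n$.
\begin{itemize}
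\item[(a)] For every $i$, some $x\in\X_{n,k}$ with jump set $\{i,k\}$ satisfies $g_x(u)=0$.
\item[(b)] Let $u'\in U_n$ satisfy $u'_k=u_k$ and $(u_i'-u_i)(u_j'-u_j)<0$. Then some member $x$ of (\ref{eq:family}) satisfies $g_x(u)=g_x(u')=0$. Every such member has jump set $\{i,j,k\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\lambda\mapsto\rho[y^\lambda;u]$ is continuous and strictly increasing. It is negative at $0$ and positive at $1$. So it has a unique zero, which lies in $(0,1)$ and depends continuously on $y$. At this zero, $y^\lambda$ has the same jumps as $y$. Taking $y=e+e^i$ proves (a).

For (b), let $\lambda(t)$ be the zero for $y=e+te^i+(1-t)e^j$. By (M), $\rho[x(t,\lambda(t));u']$ has the sign of $u_j-u_j'$ at $t=0$ and the sign of $u_i-u_i'$ at $t=1$. These signs are opposite and nonzero. Hence the function has a zero, and all its zeros lie in $(0,1)$.
\end{proof}

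\begin{lemma}\label{lem:tri}
Let $K\subset\{1,\dots,n-1\}$ be given some linear order. For $i\in K$, let $x^i$ be a profile which jumps at $i$, jumps at no later element of $K$, and satisfies $g_{x^i}(u)=0$, where $u\in U_n$. Then every neighbourhood of $u$ contains points at which $(g_{x^i})_{i\in K}$ has any prescribed nonzero signs. In particular, $\dim\X_{n,k}\ge n-1$.
\end{lemma}

\begin{proof}
Go through $K$ from the last element to the first. When we reach $i$, the function $g_{x^i}$ still vanishes, because only later cuts have been moved. Move $u_i$ so that $g_{x^i}$ gets the prescribed sign, by an amount small enough to preserve the signs already obtained. For the last assertion, use the $n-1$ profiles of Lemma \ref{lem:test}(a), with $k$ first in the order.
\end{proof}

\subsection{Linked paths}

Weber's condition says that acceptance and rejection are preserved along mixtures. We now show that minimal dimension gives the same conclusion along paths determined by $\rho$ itself.

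\begin{definition}[Linked path]
Let $\gamma:[0,1]\to U_n$ be continuous and nonconstant. Suppose that $\gamma_k$ is constant and that every other coordinate is either constant or strictly monotone. Join two nonconstant coordinates $i,j$ by an edge if $g_x$ vanishes along $\gamma$ for some $x\in\X_{n,k}$ with jump set $\{i,j,k\}$. We call $\gamma$ \emph{$k$-linked} if the resulting graph on the nonconstant coordinates is connected.
\end{definition}

\begin{proposition}\label{prop:between}
Let $\Q$ be one of $\X_{n,k}$, $\X_n$, $\C_n$, and suppose that $\dim\Q=n-1$. Let $\gamma$ be $k$-linked and $q\in\Q$. If $\sgn g_q(\gamma(0))=\sgn g_q(\gamma(1))$, then $\sgn g_q$ is constant along $\gamma$.
\end{proposition}

\begin{proof}
Write $q=(x,y)$. Lowering $x_1$ or raising $x_n$ keeps $q$ in $\Q$. By (M), it strictly lowers or raises $g_q$ on $U_n$.

Suppose that $g_q$ is positive at both ends and $g_q(\gamma(t_0))\le0$. After lowering $x_1$ slightly, we may assume $g_q(\gamma(t_0))<0$. Choose $t_1<t_0<t_2$ such that $g_q$ is negative at $\gamma(t_1)$ and $\gamma(t_2)$. Fix a nonconstant coordinate $r$. Let $x^r$ be given by Lemma \ref{lem:test}(a), with jump set $\{r,k\}$ and $g_{x^r}(\gamma(t_0))=0$. Along $\gamma$, the function $g_{x^r}$ is strictly monotone. Hence $(g_q,g_{x^r})$ takes all four pairs of nonzero signs at the points
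\begin{equation}\label{eq:four}
\gamma(0),\quad\gamma(t_1),\quad\gamma(t_2),\quad\gamma(1).
\end{equation}

We now choose $n-2$ further profiles $x^i$, $i\ne r$, such that $g_{x^i}$ vanishes along $\gamma$. If coordinate $i$ is constant, use Lemma \ref{lem:test}(a). For the other coordinates, take a spanning tree of the graph with root $r$, and let $x^i$ be a profile belonging to the edge between $i$ and its parent. Order the indices $i\ne r$ as follows: first $k$, then the other constant coordinates, then the nonconstant ones with parents before children. Lemma \ref{lem:tri} applies at each of the four points (\ref{eq:four}). Thus, arbitrarily close to each of them, the $n-2$ profiles take all sign patterns. The $n$ questions $q,x^1,\dots,x^{n-1}$ are therefore shattered, a contradiction.

The negative case is symmetric. Finally, suppose that $g_q$ vanishes at both ends. Raise $x_n$ by $\varepsilon$, apply the positive case and let $\varepsilon\downarrow0$. This gives $g_q\ge0$ along $\gamma$. Lowering $x_1$ gives $g_q\le0$.
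\end{proof}

\subsection{Exchange maps}

From now until the end of Section \ref{sec:glue}, we assume that
\begin{equation}\label{eq:hyp}
\dim\X_{n,k}=n-1\qquad\text{for all }1\le k<n .
\end{equation}
Fix $\kappa\in(0,1)$, the cut at which the profiles change sign, and let $\Gamma:=(0,\kappa)\cup(\kappa,1)$. In this subsection, an \emph{interval} is a compact nondegenerate interval contained in $\Gamma$.

Let $I,J$ be disjoint intervals. For $(s,t)\in I\times J$, let $u(s,t)\in U_4$ consist of $s,t,\kappa$ in increasing order. The position $k$ of $\kappa$ does not depend on $(s,t)$. A \emph{link} of $I$ and $J$ is a strictly increasing $x\in\X_{4,k}$ such that $g_x(u(s,t))=0$ at the two corners $(\min I,\max J)$ and $(\max I,\min J)$. Links exist by Lemma \ref{lem:test}(b).

By (M) and (R3), the zero set of a link in $I\times J$ is the graph of a decreasing homeomorphism $I\to J$. This graph defines a $k$-linked path. By Proposition \ref{prop:between}, every other link vanishes on it. The homeomorphism is therefore independent of the link. We denote it by $T_{IJ}:I\to J$ and call it an \emph{exchange map}.

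\begin{lemma}\label{lem:T}
The exchange maps have the following properties.
\begin{itemize}
\item[(T1)] $T_{JI}=T_{IJ}^{-1}$.
\item[(T2)] If $I'\subset I$ is an interval and $J'=T_{IJ}(I')$, then $T_{I'J'}$ is the restriction of $T_{IJ}$.
\item[(T3)] If the endpoints of $I_\nu,J_\nu$ converge to those of disjoint intervals $I,J$, and $s_\nu\in I_\nu$ converges to $s$, then $T_{I_\nu J_\nu}(s_\nu)\to T_{IJ}(s)$.
\item[(T4)] If $I_1,\dots,I_4$ are pairwise disjoint, then $T_{I_3I_4}T_{I_2I_3}T_{I_1I_2}=T_{I_1I_4}$.
\end{itemize}
\end{lemma}

\begin{proof}
(T1) is clear. (T2) holds because a link of $I,J$ is a link of $I',J'$.

For (T3), take links of $I_\nu,J_\nu$ in the compact family (\ref{eq:family}). Along any subsequence, pass to a further one on which the links and the points $T_{I_\nu J_\nu}(s_\nu)$ converge, say to $x$ and $t$. By (R3) and Lemma \ref{lem:test}(b), $x$ is a link of $I,J$ and $g_x(u(s,t))=0$. Hence $t=T_{IJ}(s)$.

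For (T4), let $s$ run through $I_1$. Arrange the five numbers
\[
\kappa,\quad s,\quad T_{I_1I_2}(s),\quad T_{I_2I_3}T_{I_1I_2}(s),\quad T_{I_3I_4}T_{I_2I_3}T_{I_1I_2}(s)
\]
in increasing order. This gives a path in $U_6$. It is linked, by the lifted links of $(I_1,I_2)$, $(I_2,I_3)$ and $(I_3,I_4)$. A composition of three decreasing maps is decreasing, so a lifted link of $(I_1,I_4)$ vanishes at both ends of the path. By Proposition \ref{prop:between}, it vanishes along the path. This is (T4).
\end{proof}

We say that a map $T$ is \emph{affine in} $W$ if $W(T(s))$ is an affine function of $W(s)$.

\begin{proposition}\label{prop:scale}
There is a continuous function $W:\Gamma\to\R$, strictly increasing on each component of $\Gamma$, such that every $T_{IJ}$ is affine in $W$.
\end{proposition}

The proof uses only (T1)--(T4). It is given in Appendix \ref{app:scale}.

\section{Construction of the value and weighting functions}\label{sec:v}

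\subsection{Representation for a fixed cut $\kappa$}

\begin{proposition}\label{prop:kappa}
Assume (\ref{eq:hyp}) and let $\kappa\in(0,1)$. There are a value function $v$, a continuous strictly increasing $A:[0,\kappa]\to\R$ with $A(0)=0$, and a continuous strictly decreasing $B:[\kappa,1]\to\R$ with $B(1)=0$, such that
\begin{equation}\label{eq:rep}
\sgn\rho[x;u]=\sgn\Big(\sum_{i\le k}v(x_i)\big(A(u_i)-A(u_{i-1})\big)+\sum_{i>k}v(x_i)\big(B(u_{i-1})-B(u_i)\big)\Big)
\end{equation}
for all $1\le k<n$, $x\in\X_{n,k}$ and $u\in\overline U_n$ with $u_k=\kappa$.
\end{proposition}

\begin{proof}
We divide the proof into five steps.

\textbf{Step 1. The acceptance frontiers are flat.}
Let $F\subset\R$ be a finite set containing $0$, a negative number and a positive number. Let $y$ list $F$ in increasing order, with $0$ listed twice, in positions $k$ and $k+1$. Then $y\in\X_{n,k}$ jumps at every $i\ne k$. Put $D:=\{u\in U_n:u_k=\kappa\}$ and use the coordinates $z_i=W(u_i)$, $i\ne k$, where $W$ is given by Proposition \ref{prop:scale}. In these coordinates $D$ is open and convex.

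We claim that $\{g_y>0\}$ and $\{g_y<0\}$ are convex in these coordinates. Consider the $z$-segment between two points $u,u'\in D$ at which $g_y$ has the same sign. If $u\le u'$ or $u\ge u'$, then $g_y$ is monotone along it, and the sign is preserved. Otherwise some coordinates increase and some decrease. Let $i,j$ move in opposite directions. Their ranges $I_i,I_j$ are disjoint, because their order is the same at both ends. Since $T_{I_iI_j}$ is affine in $W$, the segment projects onto its graph. So a lifted link of $I_i,I_j$ vanishes along the segment. The segment is thus $k$-linked, and Proposition \ref{prop:between} proves the claim.

Both sets are nonempty. Indeed, $\overline D$ has a coordinatewise largest point $\overline u$, where the loss takes the values $\min F$ and $0$ and has negative risk. It also has a smallest point $\underline u$, where the loss takes the values $0$ and $\max F$ and has positive risk. Separating the two open convex sets, we find an affine function $\ell(z)$ which is positive on $\{g_y>0\}$ and negative on $\{g_y<0\}$. By (M), each zero of $g_y$ is a limit of points of both sets. Hence
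\begin{equation}\label{eq:ell}
\sgn g_y=\sgn\ell\quad\text{on }D .
\end{equation}
Moving one coordinate away from a zero shows that every $z_i$ has a negative coefficient in $\ell$.

\textbf{Step 2. The scale $W$ is bounded.}
Take $y=(-2,-1,0,0,1)$. Fix $u_2\in(0,\kappa)$, and take $u_4$ so close to $1$ that $\rho[y;u]<0$ at $u_1=0$. By (M) and (\ref{eq:ell}), $\ell<0$ for all $u_1\in(0,u_2)$. Hence $W(0+)>-\infty$.

Next take $y=(-\varepsilon,0,0,1)$. Fix $u_3\in(\kappa,1)$, and take $\varepsilon>0$ so small that $\rho[y;u]>0$ at $u_1=\kappa$. Then $\ell>0$ for all $u_1\in(0,\kappa)$. Hence $W(\kappa-)<\infty$.

The profiles $(-1,0,0,1,2)$ and $(-1,0,0,\varepsilon)$ give $W(1-)<\infty$ and $W(\kappa+)>-\infty$ in the same way. Define $A:=W-W(0+)$ on $(0,\kappa)$ and $B:=W(1-)-W$ on $(\kappa,1)$, and extend both by continuity.

\textbf{Step 3. Extension to the boundary.}
Let $\pi_i(u)$ be the coefficient of $v(x_i)$ in (\ref{eq:rep}). The map $u\mapsto\pi(u)$ is affine in $z$. It is a homeomorphism from $\overline D$ onto
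\[
\Delta_F:=\Big\{\pi\ge0:\sum_{i\le k}\pi_i=A(\kappa),\ \sum_{i>k}\pi_i=B(\kappa)\Big\}.
\]
We regard $\ell$ as an affine function on $\Delta_F$ and show that (\ref{eq:ell}) holds on $\overline D$.

If $\rho[y;u]>0$, then $\ell\ge0$ near $\pi(u)$, by continuity and the density of $D$. If $\ell$ vanished at $\pi(u)$, this would be a local and hence a global minimum of $\ell$ on $\Delta_F$. But $\ell$ takes negative values. So $\ell(\pi(u))>0$. The negative case is symmetric. If $\rho[y;u]=0$, moving towards $\overline u$ or $\underline u$ makes the risk negative or positive at once. So $\ell(\pi(u))=0$.

\textbf{Step 4. The value function.}
There is a unique way to write $\ell=\sum_if_i\pi_i$ on $\Delta_F$ with $f_k=0$. The vertex corresponding to the loss $0$ gives $f_{k+1}=0$. For $i\ne k$, the coefficient of $z_i$ is $f_i-f_{i+1}$, which is negative. Thus $v_F(y_i):=f_i$ defines a strictly increasing function on $F$ with $v_F(0)=0$.

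Now restrict to sets $F\supset\{-1,0,1\}$ and scale $\ell$ so that $v_F(1)=1$. If $F\subset F'$, then $\Delta_F$ is a face of $\Delta_{F'}$. On this face the two affine functions have the same sign, and they take both signs. They are therefore proportional, and $v_{F'}=v_F$ on $F$. So the functions $v_F$ are restrictions of one strictly increasing function $v$ on $\R$. Every loss in (\ref{eq:rep}) has the form $[y;u]$ for some $F$ and $u\in\overline D$. This proves (\ref{eq:rep}).

\textbf{Step 5. Continuity of $v$.}
The ratio $A(s)/B(t)$ takes every positive value as $(s,t)$ ranges over $(0,\kappa)\times(\kappa,1)$. Given $\theta>0$, choose $s,t$ with $|v(-1)|A(s)/B(t)=\theta$. For $b\ge0$, (\ref{eq:rep}) gives
\[
\sgn\rho[(-1,0,0,b);(s,\kappa,t)]=\sgn(v(b)-\theta).
\]
By (R3), the sets $\{v>\theta\}$ and $\{v<\theta\}$ are relatively open in $[0,\infty)$. So $v$ has no jump on $[0,\infty)$. The argument on $(-\infty,0]$ is symmetric.
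\end{proof}

\subsection{Independence of $\kappa$}\label{sec:glue}

\begin{lemma}\label{lem:seg}
Let $A,A'$ be continuous strictly monotone functions on an open interval $E$. Suppose that, for all compact nondegenerate intervals $I<J$ in $E$, the decreasing bijection $I\to J$ which is affine in $A$ is also affine in $A'$. Then $A'$ is an affine function of $A$.
\end{lemma}

\begin{proof}
For $I=[a,b]$, let $\mu$ satisfy $2A(\mu)=A(a)+A(b)$, and put
\[
\theta(I):=\frac{A'(\mu)-A'(a)}{A'(b)-A'(a)} .
\]
The hypothesis gives $\theta(I)+\theta(J)=1$ whenever $I<J$. Applying this to the three pairs from $I<J<K$ gives $\theta(I)=1/2$ for every $I$. Thus the continuous function $A'\circ A^{-1}$ satisfies Jensen's equation, and it is affine.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\kappa\le\kappa'$, and let $(v,A,B)$ and $(v',A',B')$ be as in Proposition \ref{prop:kappa} for $\kappa$ and $\kappa'$, respectively. Then there are $\alpha,\beta,c>0$ such that
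\[
A'=\alpha A\text{ on }[0,\kappa],\quad B'=\beta B\text{ on }[\kappa',1],\quad \alpha v'=cv\text{ on }\R_-,\quad\beta v'=cv\text{ on }\R_+ .
\]
\end{lemma}

\begin{proof}
Let $I<J$ lie in $(0,\kappa)$ and fix $t\in(\kappa',1)$. For $a<a'<0<b$ and $(s_1,s_2)\in I\times J$, consider the loss $[(a,a',0,b);(s_1,s_2,t)]$. After lifting, both representations apply to it. By the first, its risk vanishes exactly when
\begin{equation}\label{eq:line}
(v(a')-v(a))A(s_1)+|v(a')|A(s_2)=v(b)B(t).
\end{equation}
Since $v$ is continuous, we can choose $a,a',b$ so that $v(a')-v(a)$, $|v(a')|$ and $v(b)B(t)$ are proportional to any three positive numbers. In particular, (\ref{eq:line}) can be made the equation of the decreasing bijection $I\to J$ which is affine in $A$. By the second representation, this bijection is also affine in $A'$. Lemma \ref{lem:seg} and $A(0)=A'(0)=0$ give $A'=\alpha A$. Symmetrically, $B'=\beta B$.

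Finally, given $a<0<b$, choose $s\in(0,\kappa)$ and $t\in(\kappa',1)$ with $v(a)A(s)+v(b)B(t)=0$. The loss $[(a,0,b);(s,t)]$ has zero risk, so $\alpha v'(a)A(s)+\beta v'(b)B(t)=0$. Hence $\alpha v'(a)/v(a)=\beta v'(b)/v(b)$ for all $a<0<b$. The common value is $c$.
\end{proof}

\begin{proposition}\label{prop:sign}
Let $\rho$ be a regular functional satisfying (\ref{eq:hyp}). Then there are a value function $v$ and extended weighting functions $w^\pm$ such that
\begin{equation}\label{eq:sign}
\sgn\rho(\xi)=\sgn\E_{w^-w^+}[v(\xi)]\qquad\text{for all }\xi\in\Lf .
\end{equation}
If moreover $\dim\X_5=4$, we can take $w^\pm$ to be weighting functions with $w^-(p)=1-w^+(1-p)$.
\end{proposition}

\begin{proof}
Let $(v_\kappa,A_\kappa,B_\kappa)$ be given by Proposition \ref{prop:kappa}. By Lemma \ref{lem:compare}, the functions $A_\kappa$ are positive multiples of the restrictions of a single function $A$ on $[0,1)$. Likewise, the functions $B_\kappa$ come from a single function $B$ on $(0,1]$. Absorb the factors into the two halves of $v_\kappa$, so that $(v_\kappa,A,B)$ satisfies (\ref{eq:rep}). Lemma \ref{lem:compare}, now with $\alpha=\beta=1$, shows that every $v_\kappa$ is a positive multiple of $v:=v_{1/2}$.

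Put $w^-(p):=A(p)$ and $w^+(p):=B(1-p)$, and define their values at $1$ as limits. If $\Pp(\xi<0)\le\kappa\le\Pp(\xi\le0)$ for some $\kappa\in(0,1)$, then (\ref{eq:sign}) follows from (\ref{eq:rep}) and (\ref{eq:disc}). Otherwise $\xi$ is almost surely negative or almost surely positive, and (\ref{eq:sign}) is clear.

Now suppose that $\dim\X_5=4$. Let $I<J$ lie in $(0,1)$, and choose $0<\kappa_0<\min I$ and $\max J<\kappa_1<1$. Consider the cuts $(\kappa_0,s,t,\kappa_1)$ with $(s,t)\in I\times J$. Lemma \ref{lem:test}(b) gives $x\in\X_{5,4}$ with jump set $\{2,3,4\}$ and $y\in\X_{5,1}$ with jump set $\{1,2,3\}$, such that $g_x$ and $g_y$ vanish at $(\min I,\max J)$ and $(\max I,\min J)$. By (\ref{eq:sign}), the zero set of $g_x$ is the graph of the decreasing bijection $I\to J$ which is affine in $A$. That of $g_y$ is the graph of the one which is affine in $B$. The first graph is a $4$-linked path. By Proposition \ref{prop:between} with $\Q=\X_5$, the two graphs coincide.

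Lemma \ref{lem:seg} now gives $B=\beta-\alpha A$ on $(0,1)$, with $\alpha>0$. Letting the argument tend to $0$ and to $1$, we obtain $w^+(1)=\beta$ and $w^-(1)=\beta/\alpha$. Divide $w^\pm$ by these values and absorb the factors into $v$. This gives $w^+(1-p)=1-w^-(p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The ``if'' parts of (i) and (ii) were proved in Section \ref{sec:char}. Conversely, either dimension condition implies (\ref{eq:hyp}). By translation invariance and (\ref{eq:sign}),
\[
\rho(\xi)=\inf\{c:\rho(\xi-c)\le0\}=\inf\{c:\E_{w^-w^+}[v(\xi-c)]\le0\}.
\]
So (i) and (ii) follow from Proposition \ref{prop:sign}.

For (iii), the first implication in (A) reads
\[
v(b)w^+(s)\le|v(-1)|w^-(p)\ \Longrightarrow\ v(b)w^+(1-p)\le|v(-2)|w^-(p).
\]
If $w^+(1)<\infty$, it holds as soon as $w^+(1)/w^+(s)\le v(-2)/v(-1)$, and hence for all $s$ close to $1$. Conversely, suppose that it holds for some $s$. For all small $p$ there is $b>0$ giving equality on the left. Then $w^+(1-p)\le w^+(s)v(-2)/v(-1)$, so $w^+$ is bounded. The second implication is related to $w^-$ in the same way. Bounded $w^\pm$ can be normalized by rescaling the two halves of $v$.

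For uniqueness, two triples for the same $\rho$ both satisfy (\ref{eq:rep}) for every $\kappa$, by Lemma \ref{lem:reg}. Lemma \ref{lem:compare} with $\kappa=\kappa'$ shows that their weighting functions are proportional, and hence equal after normalization. It then shows that their value functions are proportional. \qed

\section{Pairwise comparisons}\label{sec:pair}

\subsection{Proof of Theorem \ref{thm:pair}}

It remains to prove the ``only if'' part. For $c\in\R$, the functional $\xi\mapsto\rho(\xi+c)-c$ is regular. Its acceptance questions are comparisons with the constant $c$ under $\rho$. So Proposition \ref{prop:sign} applies to it. We obtain a weighting function $w_c$ and a continuous strictly increasing $v_c$ with $v_c(c)=0$, such that
\begin{equation}\label{eq:level}
\sgn(\rho[x;u]-c)=\sgn\sum_iv_c(x_i)\big(w_c(u_i)-w_c(u_{i-1})\big).
\end{equation}
Write $w:=w_0$ and $v:=v_0$.

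\textbf{Step 1. For every $q\in\C_n$, the zero set of $g_q$ is convex in the coordinates $z_i=w(u_i)$.}
Let $u,u'$ be zeros. Choose $0<4\varepsilon<\min\{u_1,u_1'\}$ and $\max\{u_{n-1},u'_{n-1}\}<\kappa<1$. Consider the $z$-segment in $U_{n+3}$ from $(\varepsilon,4\varepsilon,u,\kappa)$ to $(2\varepsilon,3\varepsilon,u',\kappa)$. It has both increasing and decreasing coordinates. For any two coordinates moving in opposite directions, Lemma \ref{lem:test}(b) with $k=n+2$ gives a profile with zero risk at both ends. By (\ref{eq:level}) with $c=0$, its risk vanishes along the segment. The segment is therefore $(n+2)$-linked. Apply Proposition \ref{prop:between} to the lift of $q$ to $\C_{n+3}$.

\textbf{Step 2. $w_c=w$ for all $c$.}
For $x\in\X_3$, the equation $\rho[x;u]=c$ reads
\[
(v_c(x_2)-v_c(x_1))w_c(u_1)+(v_c(x_3)-v_c(x_2))w_c(u_2)=v_c(x_3).
\]
Given $I<J$ in $(0,1)$, we can choose $x$ so that this is the equation of the decreasing bijection $I\to J$ which is affine in $w_c$. By Step 1, that bijection is affine in $w$. Lemma \ref{lem:seg} and the normalization give $w_c=w$.

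\textbf{Step 3. The functions $v_c$ differ by positive affine transformations.}
Fix $\alpha<a<b<a'<b'<\beta$. Let $x=(\alpha,a,b',\beta)$ and $y=(\alpha,b,a',\beta)$. Use the decision weights $\pi_i=w(u_i)-w(u_{i-1})$ as coordinates on $U_4$, which becomes an open three-dimensional simplex. By Step 1, the set $Z$ on which $\rho[x;u]=\rho[y;u]$ is convex. By (\ref{eq:level}), it is the union, over $c\in(\alpha,\beta)$, of the sets
\[
L_c:=\Big\{\pi:\sum_iv_c(x_i)\pi_i=0,\ \pi_3=r(c)\pi_2\Big\},\qquad r(c):=\frac{v_c(b)-v_c(a)}{v_c(b')-v_c(a')} .
\]
Since $v_c(\alpha)<0<v_c(\beta)$, each $L_c$ is a nonempty open segment with an endpoint $P_c$ on the edge $\pi_2=\pi_3=0$. The two-point loss at $P_c$ has risk $c$, so the points $P_c$ are distinct.

Each level set $\{\rho[x;u]=c\}$ is a plane section of the simplex, and it meets $Z$ only in the segment $L_c$. Hence $Z$ has empty interior. Being convex, it lies in a plane. This plane contains all $P_c$, so it contains the edge $\pi_2=\pi_3=0$. Its equation is therefore $\pi_3=r\pi_2$ for a constant $r$, and $r(c)=r$ for all $c\in(\alpha,\beta)$.

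As $\alpha$ and $\beta$ can be taken arbitrarily far out, $r(c)=r(0)$ for every $c$. Thus the ratio $(v_c(b)-v_c(a))/(v(b)-v(a))$ is the same for $[a,b]$ and for $[a',b']$. Any two intervals can be compared with a third lying to their right, so the ratio is a constant $\lambda_c>0$. Hence $v_c=\lambda_c(v-v(c))$. Substituting in (\ref{eq:level}) gives
\[
\sgn(\rho(\xi)-c)=\sgn\big(\E_w[v(\xi)]-v(c)\big)
\]
for all $c$, which is the assertion. \qed

\subsection{Proof of Corollary \ref{cor:gap}}

Theorem \ref{thm:pair} shows that (b) implies (a). Assume (a), so that $\rho=v^{-1}(\E_w[v(\cdot)])$. The rest of this implication is the classical argument for translation invariant quasi-arithmetic means. Translation invariance on two-point losses shows that $v(\cdot+h)\circ v^{-1}$ is affine. That is, $v(t+h)=\lambda(h)v(t)+v(h)$ with $\lambda(h)>0$. Exchanging $t$ and $h$ gives $\lambda=1+\eta v$ for a constant $\eta$. If $\eta=0$, then $v$ is additive and hence linear. Otherwise $\lambda(t+h)=\lambda(t)\lambda(h)$, so $v$ is a positive multiple of $(e^{\theta t}-1)/\theta$. This is (b).

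Now let $\rho=\rho_{(v,w^-,w^+)}$. The risk measures in (b) are the GSR-RDEU with value function $t$ or $(e^{\theta t}-1)/\theta$, and they are increasing functions of the corresponding RDEU. So (b) implies (c), by the uniqueness in Theorem \ref{thm:main}(iii).

Assume (c). Given a question $q=(x,y)$, choose $h$ so that all entries of $x+h$ and $y+h$ are positive. By translation invariance and (c),
\[
\sgn g_q(u)=\sgn\sum_i\big(v(x_i+h)-v(y_i+h)\big)\big(w^+(1-u_{i-1})-w^+(1-u_i)\big).
\]
Lemmas \ref{lem:lin} and \ref{lem:tri} give (a). \qed

\section{Concluding remarks}

In this paper, we have shown that generalized shortfall risk measures are the regular risk measures whose acceptance decisions have the smallest possible VC dimension. Whether the profiles are required to share a sign pattern determines whether one obtains CPT, with possibly unbounded weights, or RDEU. This gives a behavioural meaning to the premise of the preference robust model in \cite{ZhX21}, and it shows exactly when the two encodings of pairwise choices discussed there agree.

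The results have some limitations. Continuity and strict monotonicity are used throughout, so value at risk and conditional value at risk are not covered. The dimension condition is imposed for every $n$, and a certificate of violation for $n$ states consists of $n2^n$ answers. We have not studied noisy answers or approximate versions of the condition. Finally, the theorems describe a single risk preference, and not the worst case over an ambiguity set.

\appendix
\section{Supplementary materials}

\subsection{Properties of $\rho_{(v,w^-,w^+)}$}

\begin{lemma}\label{lem:reg}
Let $v$ be a value function and $w^\pm$ extended weighting functions. Then $\rho:=\rho_{(v,w^-,w^+)}$ is a regular risk measure, and $\sgn(\rho(\xi)-c)=\sgn\E_{w^-w^+}[v(\xi-c)]$ for all $\xi\in\Lf$ and $c\in\R$.
\end{lemma}

\begin{proof}
Write (\ref{eq:cpt}) as $G(\xi)-L(\xi)$. The term $G(\xi)$ can be infinite only if $\xi>0$ almost surely, and then $L(\xi)=0$. The same holds symmetrically for $L$. So the difference is well defined. If $\xi\le\eta$, then $G(\xi)\le G(\eta)$ and $L(\xi)\ge L(\eta)$. If also $\Pp(\xi<\eta)>0$ and $G(\xi),L(\xi)$ are finite, one of the inequalities is strict, because $v$ and $w^\pm$ are strictly increasing.

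The sign formula is clear for constant $\xi$. Otherwise let $a<b$ be the extreme values of $\xi$. The function $c\mapsto\E_{w^-w^+}[v(\xi-c)]$ is positive for $c\le a$ and negative for $c\ge b$. On $[a,b]$ it is finite, strictly decreasing, and continuous by (\ref{eq:disc}). So $\rho(\xi)$ is its unique zero, and the sign formula follows. Properties (R1), (R2) and translation invariance are now immediate.

For fixed $x$ and $c$, the term $G([x;u]-c)$ is a linear combination, with fixed positive coefficients, of some of the numbers $w^+(1-u_i)$. It is therefore a continuous $[0,\infty]$-valued function on $\overline U_n$, and so is $L([x;u]-c)$. Hence $\{u:\rho[x;u]>c\}$ and $\{u:\rho[x;u]<c\}$ are relatively open. Since $\rho[x;u]$ is $1$-Lipschitz in $x$ for the maximum norm, (R3) follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:scale}}\label{app:scale}

Intervals are compact, nondegenerate and contained in $\Gamma$. Given finitely many of them, there is always another one disjoint from all of them. We divide the proof into four steps.

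\textbf{Step 1. Similarities.}
A \emph{chain} is a sequence of intervals $I_0,\dots,I_r$ in which consecutive members are disjoint. We call the composition $T_{I_{r-1}I_r}\cdots T_{I_0I_1}$ a \emph{similarity}. It is increasing if $r$ is even and decreasing if $r$ is odd. We show that it depends only on $I_0$, $I_r$ and the parity of $r$.

First, if $K$ and $K'$ are both disjoint from $I\cup J$, then
\begin{equation}\label{eq:two}
T_{KJ}T_{IK}=T_{K'J}T_{IK'} .
\end{equation}
For four pairwise disjoint intervals this is (T4), by (T1). In general, (\ref{eq:two}) is equivalent to $T_{JK'}T_{KJ}=T_{IK'}T_{KI}$. If $K\cap K'=\emptyset$, this form follows by comparing both $I$ and $J$ with an interval disjoint from all four. If $K$ meets $K'$, compare both $K$ and $K'$ in (\ref{eq:two}) with an interval disjoint from all four.

Next, fix $K$. For intervals $I,J$ disjoint from each other and from $K$, put
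\[
h(I,J):=T_{JK}T_{IJ}T_{KI}:K\to K .
\]
By (\ref{eq:two}), $h(I,J)$ is unchanged when one of its two arguments is replaced. Given two such pairs, and an interval $L$ disjoint from them and from $K$, we get
\[
h(I,J)=h(L,J)=h(L,J')=h(I',J').
\]
So $h(I,J)$ is a fixed map $h$. As $h(J,I)=h(I,J)^{-1}$, it is an involution. Now $T_{IJ}=T_{KJ}\,h\,T_{IK}$. The similarity of any chain avoiding $K$ is therefore $T_{KI_r}h^rT_{I_0K}$. Any two chains avoid a common $K$, which proves the assertion.

Consequently, any interval is mapped onto any other by exactly one increasing and one decreasing similarity. The increasing similarity of an interval onto itself is the identity. Compositions and inverses of similarities are similarities. By (T2), so are their restrictions to subintervals.

\textbf{Step 2. Midpoints.}
Call the decreasing similarity of $[a,b]$ onto itself its \emph{reflection}. It is an involution. Let $m(a,b)=m(b,a)\in(a,b)$ be its unique fixed point, and put $m(a,a):=a$. A similarity conjugates reflections to reflections. Hence
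\begin{equation}\label{eq:mid}
S(m(a,b))=m(S(a),S(b))
\end{equation}
for every similarity $S$ defined on $[a,b]$.

The function $m$ is continuous. Indeed, let the endpoints of $I_\nu$ converge to those of $I$. Choose $K,L$ disjoint from each other and from $I$. For large $\nu$, the reflection of $I_\nu$ is $T_{LI_\nu}T_{KL}T_{I_\nu K}$. By (T3), every limit point of the midpoints of $I_\nu$ is fixed by the reflection of $I$. Continuity on the diagonal follows from $a\le m(a,b)\le b$.

\textbf{Step 3. Cancellation.}
We show that $m(a,c)\ne m(a,c')$ whenever $a<c<c'$ lie in one component of $\Gamma$. Suppose that equality holds, and let $H:[a,c']\to[a,c]$ be the increasing similarity. By (\ref{eq:mid}), $H$ fixes $m(a,c')$. Its largest fixed point $b$ thus satisfies $a<b<c'$. On $[a,b]$, the map $H$ is an increasing similarity of an interval onto itself, so it is the identity. On $(b,c']$ we have $b<H(z)<z$, so the iterates $H^j(z)$ decrease to $b$.

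Now $m(a,b)<b<m(b,c')$. Move the pair of endpoints continuously from $(a,b)$ to $(a,c')$ and then to $(b,c')$. We find $y<b<z$ in $[a,c']$ with $m(y,z)=b$. By (\ref{eq:mid}),
\[
b=H^j(b)=m(y,H^j(z))\longrightarrow m(y,b)<b,
\]
a contradiction. Symmetrically, $m(a,c)\ne m(a',c)$ whenever $a<a'<c$.

\textbf{Step 4. The scale.}
Fix an interval $[\alpha,\beta]$. Define a strictly increasing function $\varphi$ on the dyadic rationals of $[0,1]$ by $\varphi(0)=\alpha$, $\varphi(1)=\beta$ and repeated insertion of midpoints. At level $\nu$, write $a_j:=\varphi(j2^{-\nu})$.

We first show, by induction on $\nu$, that
\begin{equation}\label{eq:equal}
m(a_{j-1},a_{j+1})=a_j\qquad(0<j<2^\nu).
\end{equation}
For odd $j$ this is the definition. For even $j$, the reflection of $[a_{j-2},a_{j+2}]$ fixes $a_j$, by the induction hypothesis. By (\ref{eq:mid}), it exchanges $a_{j-1}$ and $a_{j+1}$. It thus restricts to the reflection of $[a_{j-1},a_{j+1}]$, and (\ref{eq:equal}) follows.

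Next we show that $m(a_{j-i},a_{j+i})=a_j$ for $i\ge1$. By symmetry, assume $m(a_{j-i},a_{j+i})\ge a_j$. By continuity, there is $z\in(a_j,a_{j+i}]$ with $m(a_{j-i},z)=a_j$. Let $R$ be the reflection of $[a_{j-i},z]$, and put $b_l:=R(a_{j-l})$ for $0\le l\le i$. Then $b_0=a_j$ and $b_i=z$. Since $R$ restricts to the reflection of $[a_{j-1},b_1]$, we have $m(a_{j-1},b_1)=a_j$. Step 3 and (\ref{eq:equal}) give $b_1=a_{j+1}$. By (\ref{eq:mid}) and (\ref{eq:equal}), $m(b_{l-1},b_{l+1})=b_l$ for $1\le l<i$. Step 3 then gives $b_l=a_{j+l}$ successively. In particular $z=a_{j+i}$, as required.

We have proved that, for all dyadic $r,s$,
\begin{equation}\label{eq:jensen}
m(\varphi(r),\varphi(s))=\varphi\Big(\frac{r+s}2\Big).
\end{equation}
For $t\in(0,1)$, let dyadic $r\uparrow t$ and $s\downarrow t$ with $(r+s)/2<t$. Then (\ref{eq:jensen}) gives $m(\varphi(t-),\varphi(t+))=\varphi(t-)$, so $\varphi(t-)=\varphi(t+)$. Taking $r=0$ or $s=1$ shows in the same way that there is no jump at the endpoints. Thus $\varphi$ extends to a homeomorphism $[0,1]\to[\alpha,\beta]$. Its inverse $W$ satisfies
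\[
W(m(a,b))=\tfrac12\big(W(a)+W(b)\big).
\]
By Jensen's equation, such a continuous strictly increasing $W$ is unique up to a positive affine transformation. Exhaust each component of $\Gamma$ by intervals and normalize at two fixed points of that component. This defines $W$ on all of $\Gamma$.

Finally, $T_{IJ}$ is a similarity. By (\ref{eq:mid}), the continuous map $W\circ T_{IJ}\circ(W|_I)^{-1}$ satisfies Jensen's equation, so it is affine. \qed

\begin{thebibliography}{99}

\bibitem{Ab02} M. Abdellaoui, A genuine rank-dependent generalization of the von Neumann--Morgenstern expected utility theorem, \emph{Econometrica} 70 (2002), 717--736.

\bibitem{Ac48} J. Acz\'el, On mean values, \emph{Bull. Amer. Math. Soc.} 54 (1948), 392--400.

\bibitem{BaE20} P. Basu and F. Echenique, On the falsifiability and learnability of decision theories, \emph{Theoretical Economics} 15 (2020), 1279--1305.

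\bibitem{BLV26} C. Blier-Wong, J.-G. Lauzier and Z. Van Oosten, An axiomatic foundation for optimized certainty equivalents, arXiv:2611.22119, 2026.

\bibitem{ChW99} A. Chateauneuf and P. Wakker, An axiomatization of cumulative prospect theory for decision under risk, \emph{J. Risk Uncertainty} 18 (1999), 137--145.

\bibitem{ChE89} S. H. Chew and L. G. Epstein, A unifying approach to axiomatic non-expected utility theories, \emph{J. Econom. Theory} 49 (1989), 207--240; correction with P. Wakker, 59 (1993), 183--188.

\bibitem{Ch19} J. Chudziak, Extension problem for principles of equivalent utility, \emph{Aequationes Math.} 93 (2019).

\bibitem{DGX22} E. Delage, S. Guo and H. Xu, Shortfall risk models when information on loss function is incomplete, \emph{Operations Research} 70 (2022).

\bibitem{DBBZ16} F. Delbaen, F. Bellini, V. Bignozzi and J. F. Ziegel, Risk measures with the CxLS property, \emph{Finance Stoch.} 20 (2016), 433--453.

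\bibitem{FoS02} H. F\"ollmer and A. Schied, Convex measures of risk and trading constraints, \emph{Finance Stoch.} 6 (2002), 429--447.

\bibitem{Hei03} S. Heilpern, A rank-dependent generalization of zero utility principle, \emph{Insurance Math. Econom.} 33 (2003), 67--73.

\bibitem{Hil99} D. Hilbert, \emph{Grundlagen der Geometrie}, Teubner, 1899.

\bibitem{KaK12} M. Kaluszka and M. Krzeszowiec, Pricing insurance contracts under cumulative prospect theory, \emph{Insurance Math. Econom.} 50 (2012), 159--166.

\bibitem{KoW03} V. K\"obberling and P. Wakker, Preference foundations for nonexpected utility: a generalized and simplified technique, \emph{Math. Oper. Res.} 28 (2003), 395--423.

\bibitem{MaC18} T. Mao and J. Cai, Risk measures based on behavioural economics theory, \emph{Finance Stoch.} 22 (2018), 367--393.

\bibitem{Oz26} K. Ozbek, Level-dependent disappointment preferences, arXiv:2612.15334, 2026.

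\bibitem{Qui82} J. Quiggin, A theory of anticipated utility, \emph{J. Econ. Behav. Organ.} 3 (1982), 323--343.

\bibitem{TvK92} A. Tversky and D. Kahneman, Advances in prospect theory: cumulative representation of uncertainty, \emph{J. Risk Uncertainty} 5 (1992), 297--323.

\bibitem{vKW11} G. van de Kuilen and P. Wakker, The midweight method to measure attitudes toward risk and ambiguity, \emph{Management Science} 57 (2011), 582--598.

\bibitem{VC71} V. N. Vapnik and A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, \emph{Theory Probab. Appl.} 16 (1971), 264--280.

\bibitem{WaT93} P. Wakker and A. Tversky, An axiomatization of cumulative prospect theory, \emph{J. Risk Uncertainty} 7 (1993), 147--176.

\bibitem{We06} S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, \emph{Math. Finance} 16 (2006), 419--441.

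\bibitem{ZDX26} S. Zhang, E. Delage and H. Xu, Adaptive preference elicitation in preference robust CPT-based shortfall, arXiv:2611.02059, 2026.

\bibitem{ZhX21} S. Zhang and H. Xu, Preference robust generalized shortfall risk measure based on the cumulative prospect theory when the value function and weighting functions are ambiguous, arXiv:2112.10142, 2021.

\end{thebibliography}
\end{document}
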